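\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hP}{\widehat\Pi}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\he}{\widehat\eta_n}
\newcommand{\ce}{\check\eta_n}
\newcommand{\te}{\widetilde\eta_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\done}{\hfill$\blacksquare$\par\bigskip}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}

\title{Consistency of functional dimension reduction through distance covariance: a counterexample and a short repair}
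\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Xu estimate the central subspace of a scalar-on-function regression by maximizing distance covariance over the first $D_n$ principal components. Their main theorem states that, under an independence condition, the estimator is consistent whenever $D_n\to\infty$. We show that this theorem is false, so it cannot be proved as stated. In a two-index model with a Brownian predictor, the estimator is inconsistent for every sequence $D_n\to\infty$. We then prove two replacements. The first keeps the hypotheses and the conclusion and changes the criterion: one minimizes a penalized distance covariance of the residual curve. Its proof is short, and rests on a Lipschitz inequality and weak compactness. The second keeps the original estimator and adds hypotheses. It covers every single-index model with a Gaussian predictor, provided that $D_n$ grows slowly enough.
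\end{abstract}

\section{Introduction}

Spectra, growth curves and many other measurements are naturally recorded as functions. When such a function $X$ is used to predict a scalar $Y$, one hopes that a few linear features carry all the relevant information, as in the model
\[
Y=g(\ip{\eta_1}{X},\ldots,\ip{\eta_K}{X},\varepsilon).
\]
Functional sufficient dimension reduction (FSDR) seeks the span of $\eta=(\eta_1,\ldots,\eta_K)$ without estimating $g$. Ferr\'e and Yao \cite{FY} approached the problem by adapting sliced inverse regression \cite{Li}. Later work includes an optimality theory for the truncated version of that method \cite{CTHLL} and a version without slices \cite{TYC}.

For vector predictors, Sheng and Yin \cite{SY13,SY16} proposed to maximize the distance covariance (DCOV, \cite{SRB}) between the response and the indices. Yang and Xu \cite{YX} carried this proposal over to functional data. Their main result, \cite[Theorem 3.1]{YX}, asserts that the maximizer over the first $D_n$ empirical principal components converges to $\eta$ in $L_2$. It assumes only Condition \ref{c1} below and $D_n\to\infty$.

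The aim of this article is a simple proof of consistency. For the statement in \cite{YX} that aim cannot be met, because the statement is false, even when bases that differ by a rotation are identified. We prove the following instead.
\begin{enumerate}
\item The estimator of \cite{YX} can fail for two separate reasons (Theorem \ref{t:counter}). When $K=2$, the population criterion can prefer an irrelevant direction to a relevant one. When $K=1$, a large $D_n$ can cause overfitting.
\item After a change of criterion, consistency holds in the generality claimed in \cite{YX}: for every $K$ and every $D_n\to\infty$, under Condition \ref{c1} alone (Theorem \ref{t:new}). The proof uses no eigenvalue gaps, no perturbation theory for eigenfunctions and no empirical process bounds.
\item The original estimator is consistent under further conditions (Theorem \ref{t:old}). The identification condition among them holds automatically when $K=1$.
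\end{enumerate}

Several of the ideas have earlier sources. Identification of a single index by DCOV is due to \cite{SY13}, and our Proposition \ref{p:margin} is a quantitative version of it. Minimizing the DCOV between complementary components is the principle of Matteson and Tsay \cite{MT} for independent component analysis. Joint independence has been used as a sufficient condition for dimension reduction by Yin and Hilafu \cite{YH}. The passage from weak to strong convergence by means of a norm penalty is the classical argument for nonlinear Tikhonov regularization \cite{EKN}. Uniform bounds for the empirical DCOV of vectors appear in \cite{NH}. No result of \cite{YX,SY13,SY16} is used in our proofs.

Section \ref{s:method} describes the two criteria at the population level, and Section \ref{s:est} gives the estimators and their consistency. Section \ref{s:counter} contains the counterexamples, and Section \ref{s:end} some closing comments. The Appendix contains the proofs.

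\section{Methodology}\label{s:method}

\subsection{Distance covariance}

Let $U$ and $V$ take values in separable Hilbert spaces and have finite first moments. A prime denotes an independent copy. For an integrable function $h(\omega,\omega')$ of two independent outcomes, its double centering is
\[
h^\circ=h-E(h\mid\omega)-E(h\mid\omega')+Eh .
\]
The squared distance covariance is
\[
\V^2(U,V)=E\big(\|U-U'\|^\circ\,\|V-V'\|^\circ\big).
\]
It is symmetric, is unchanged by isometries of either argument, and satisfies $\V^2(aU,V)=|a|\V^2(U,V)$. The sample version $\V_n^2$ is the same functional of the empirical law of $n$ i.i.d.\ observations. We quote three standard properties.
\begin{enumerate}
\item[(i)] $\V^2(U,V)\ge0$, with equality if and only if $U\indep V$ (\cite{Ly}; \cite[Theorem 6.6]{Ja}).
\item[(ii)] $\V_n^2(U,V)\to\V^2(U,V)$ almost surely \cite[Theorem 4.4]{Ja}.
\item[(iii)] If $U\in\RR^p$ and $V\in\RR$, then $\V^2(U,V)$ is the total mass of the finite measure
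\[
\nu_{U,V}(ds)=\frac{C_p}{|s|^{p+1}}\left(\int_{\RR}|f_{UV}(s,t)-f_U(s)f_V(t)|^2\,\frac{dt}{t^2}\right)ds
\]
on $\RR^p$, where $f$ denotes a characteristic function and $C_p>0$ is a constant (\cite{SRB}; \cite[Theorems 6.2 and 6.4]{Ja}).
\end{enumerate}
By (iii), independent noise cannot increase DCOV. If $W\in\RR^p$ is integrable and independent of $(U,V)$, then
\begin{equation}\label{noise}
\V^2(U+W,V)=\int|f_W(s)|^2\,\nu_{U,V}(ds)\le\V^2(U,V).
\end{equation}
Write $\sd(W)=(E\|W-EW\|^2)^{1/2}$, and write $\sd_n$ for its empirical version.

\begin{proposition}\label{p:dcov}
\textup{(a)} $|\V^2(U,V)-\V^2(U^*,V)|\le3\sd(U-U^*)\,E\|V\|$.

\textup{(b)} If $U\indep V$, then $E\V_n^2(U,V)\le n^{-1}E\|U-U'\|\,E\|V-V'\|$.
\end{proposition}

Part (a) holds for every joint law of $(U,U^*,V)$ with finite first moments. In particular it holds for $\V_n^2$, with empirical moments on the right.

\subsection{Functional sufficient dimension reduction}

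We work in the setting of \cite{YX}. The predictor takes values in $\HH=L_2([0,1])$. We assume $E\|X\|^2<\infty$ and $E|Y|<\infty$, so that the covariance operator $\Sigma$ and DCOV are defined. The operator $\Sigma$ is positive definite, so $\ip{f}{g}_\Sigma=\ip{\Sigma f}{g}$ is an inner product.

For a row of functions $\beta=(\beta_1,\ldots,\beta_k)$, let $\ip{\beta}{X}$ be the column vector with entries $\ip{\beta_i}{X}$, and let $\ip{\beta}{\gamma}_\Sigma$ be the matrix with entries $\ip{\beta_i}{\gamma_j}_\Sigma$. Put $\|\beta\|^2=\sum_i\|\beta_i\|^2$ and $\|\beta\|_\Sigma^2=\tr\ip{\beta}{\beta}_\Sigma$. Operators act on rows entrywise, and matrices and vectors multiply rows on the right.

The central subspace $S_{y|x}$ is assumed to exist and to have known dimension $K\ge1$. Let
\[
\B=\{\beta\in\HH^K:\ip{\beta}{\beta}_\Sigma=I_K\},
\]
fix a basis $\eta\in\B$ of $S_{y|x}$, and put $Z=\ip{\eta}{X}$. Thus $Y\indep X\mid Z$, and $\spn(\eta)\subseteq\spn(\beta)$ whenever $Y\indep X\mid\ip{\beta}{X}$. Every row has a decomposition
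\[
\beta=\eta\ip{\eta}{\beta}_\Sigma+\beta^\perp,\qquad \ip{\eta}{\beta^\perp}_\Sigma=0 .
\]
In this notation, the hypothesis of \cite{YX} reads as follows.

\begin{condition}\label{c1}
For every finite row $\beta$, the vector $\ip{\beta^\perp}{X}$ is independent of $Z$.
\end{condition}

Every Gaussian predictor satisfies Condition \ref{c1}. The basis $\eta$ is determined only up to a $K\times K$ orthogonal matrix $Q$, and no estimator converges to both $\eta$ and $-\eta$. We therefore measure errors by
\[
d(\beta)=\min_Q\|\beta-\eta Q\|,\qquad d_\Sigma(\beta)=\min_Q\|\beta-\eta Q\|_\Sigma .
\]

\subsection{Two DCOV criteria for FSDR}

The criterion maximized in \cite{YX} is
\[
F(\beta)=\V^2(\ip{\beta}{X},Y).
\]
We compare it with a criterion to be minimized,
\[
G(\beta)=\V^2\big(X-T_\beta,\ (T_\beta,Y)\big),\qquad T_\beta=(\Sigma\beta)\ip{\beta}{X}.
\]
Here the pair $(T_\beta,Y)$ lies in the Hilbert space $\HH\oplus\RR$. For $\beta\in\B$, the curve $T_\beta$ is, up to a constant, the best linear predictor of $X$ from $\ip{\beta}{X}$. So $G$ measures the dependence that remains in the residual curve.

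\begin{proposition}\label{p:G}
Under Condition \ref{c1}, the residual $R=X-T_\eta$ is independent of $(Z,Y)$. For $\beta\in\B$, we have $G(\beta)=0$ if and only if $\beta=\eta Q$ for an orthogonal matrix $Q$.
\end{proposition}

Thus $G$ identifies the central subspace in every dimension. Section \ref{s:counter} shows that $F$ does not, so an additional condition is needed for $F$.

\begin{condition}\label{c2}
There is $c>0$ such that $F(\eta)-F(\beta)\ge c\,d_\Sigma(\beta)^2$ for all $\beta\in\B$.
\end{condition}

\begin{proposition}\label{p:margin}
Suppose that Condition \ref{c1} holds and that $\V^2(u^TZ,Y)$ is the same for all unit vectors $u\in\RR^K$. Then Condition \ref{c2} holds with $c=F(\eta)/(4K)$. In particular, Condition \ref{c1} implies Condition \ref{c2} when $K=1$.
\end{proposition}

For $K\ge2$, Proposition \ref{p:margin} applies, for example, when $X$ is a centered Gaussian process and $Y$ depends on $X$ only through $|Z|$.

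\section{Estimation}\label{s:est}

\subsection{Truncation}

Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d.\ sample with fully observed curves. Let $\hS$ be the sample covariance operator, with divisor $n$. The eigenvalues of $\Sigma$ and $\hS$, in decreasing order, are $\lambda_j$ and $\hl_j$. Let $\hP$ be the orthogonal projection onto the span of the first $D_n$ eigenfunctions of $\hS$, with ties broken arbitrarily. It commutes with $\hS$, and
\begin{equation}\label{tail}
\|(I-\hP)\hS\|_{\rm op}\le\hl_{D_n}\le\tr\hS/D_n .
\end{equation}
The feasible set of \cite{YX} is
\[
\B_n=\{\beta\in\HH^K:\hP\beta=\beta,\ \ip{\beta}{\beta}_{\hS}=I_K\}.
\]
With $\widehat T_\beta=(\hS\beta)\ip{\beta}{X}$, the sample criteria are
\[
F_n(\beta)=\V_n^2(\ip{\beta}{X},Y),\qquad
G_n(\beta)=\V_n^2\big(X-\widehat T_\beta,\ (\widehat T_\beta,Y)\big).
\]

\begin{proposition}\label{p:cont}
Let $D_n\to\infty$. With probability one, both of the following statements hold.

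\textup{(a)} For every $\beta\in\B$, we have $\hP\beta\to\beta$. The row
$\widetilde\beta_n=(\hP\beta)\ip{\hP\beta}{\hP\beta}_{\hS}^{-1/2}$
belongs to $\B_n$ for large $n$, and $\widetilde\beta_n\to\beta$.

\textup{(b)} Whenever $\beta_n\to\beta$ weakly in $\HH^K$ along a subsequence, we have along that subsequence
\[
\ip{\beta_n}{\beta_n}_{\hS}\to\ip{\beta}{\beta}_\Sigma,\qquad F_n(\beta_n)\to F(\beta),\qquad G_n(\beta_n)\to G(\beta).
\]
\end{proposition}

Part (a) supplies a feasible competitor $\te$ close to $\eta$. Part (b) allows us to take limits in any bounded sequence of estimates, after passing to a subsequence.

\subsection{Estimation of $S_{y|x}$ by the residual criterion}

Put $\delta_n=\min(n,D_n)^{-1/2}$ and $\rho_n=\delta_n^{1/2}$, and take any measurable choice of
\begin{equation}\label{new}
\ce\in\mathop{\rm argmin}_{\beta\in\B_n}\ \big\{G_n(\beta)+\rho_n\|\beta\|^2\big\}.
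\end{equation}
The objective is continuous and coercive, and $\B_n$ is closed in a finite-dimensional space. Hence a minimizer exists as soon as $\B_n$ is nonempty.

\begin{theorem}\label{t:new}
If Condition \ref{c1} holds and $D_n\to\infty$, then $d(\ce)\toP0$.
\end{theorem}

Theorem \ref{t:new} has the hypotheses, the feasible set and the $L_2$ conclusion of \cite[Theorem 3.1]{YX}, read up to rotation. The objective is different, but it still involves no inverse of a covariance operator. The proof works for any $\rho_n\to0$ with $\delta_n/\rho_n\to0$.

\subsection{Estimation of $S_{y|x}$ by the original criterion}

The estimator of \cite{YX} is any measurable choice of
\begin{equation}\label{old}
\he\in\mathop{\rm argmax}_{\beta\in\B_n}F_n(\beta).
\end{equation}
The curves $X_i$ are also truncated in \cite{YX}, but this does not change $\ip{\beta}{X_i}$ for $\beta\in\B_n$.

\begin{theorem}\label{t:old}
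Assume Conditions \ref{c1} and \ref{c2}. There is a positive sequence $a_n\to0$, depending only on the law of $(X,Y)$, such that the following hold whenever $D_n\to\infty$ and $a_n/\lambda_{D_n}\to0$.

\textup{(a)} $d_\Sigma(\he)\toP0$.

\textup{(b)} If $Z$ has a bounded density, then $d(\he)\toP0$.

\noindent If $E\|X\|^4+EY^4<\infty$, one may take $a_n=n^{-1/2}$.
\end{theorem}

When $K=1$ and $X$ is Gaussian, both conditions and the density assumption hold automatically. The only addition to the statement in \cite{YX} is then the restriction on the growth of $D_n$. For Brownian motion and $EY^4<\infty$, it suffices that $D_n=o(n^{1/4})$.

\section{Counterexamples}\label{s:counter}

Let $X$ be standard Brownian motion on $[0,1]$, the predictor used in the simulations of \cite{YX}. Put
\[
\eta_j(t)=\sqrt2\,(j-\tfrac12)\pi\sin\{(j-\tfrac12)\pi t\},\qquad Z_j=\ip{\eta_j}{X}.
\]
The $Z_j$ are independent standard normal variables. With $\varepsilon$ independent of $X$, consider two models:
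\[
\begin{aligned}
&\text{(1)}\quad Y=\sgn\{\tfrac12\sin Z_1\,(1-\cos Z_2)-\varepsilon\}, &&\varepsilon\sim\text{Uniform}[-1,1],\\
&\text{(2)}\quad Y=(Z_1+\varepsilon)/\sqrt2, &&\varepsilon\sim N(0,1).
\end{aligned}
\]

\begin{theorem}\label{t:counter}
In both models the central subspace exists and Condition \ref{c1} holds.

\textup{(a)} In Model 1, $S_{y|x}=\spn(\eta_1,\eta_2)$, but
\begin{equation}\label{wrong}
\V^2((Z_1,Z_2),Y)<\V^2((Z_1,Z_3),Y)\le\V^2(Z_1,Y).
\end{equation}
For every sequence $D_n\to\infty$, we have $\liminf_n d(\he)>0$ almost surely.

\textup{(b)} In Model 2, $S_{y|x}=\spn(\eta_1)$. For $D_n=n-1$, we have $\liminf_n d(\he)>0$ almost surely.
\end{theorem}

The two models locate two errors in the argument of \cite{YX}. First, \eqref{wrong} contradicts both Proposition 2.1 and Proposition 2.2 of that paper. Their proofs use the claim, attributed there to \cite[Lemma A.1]{SY16}, that deleting coordinates cannot increase DCOV. Inequality \eqref{wrong} shows that this claim already fails for normal vectors. Second, the consistency proof extracts a norm-convergent subsequence of estimates, although the constraint provides neither compactness nor a uniform bound in $\HH^K$.

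The failure is not caused by the normalization of the basis. Let $P_n$ be the orthogonal projection onto $\spn(\he)$. If $P_n\eta\to\eta$, then orthonormalizing $P_n\eta$ with respect to $\hS$ gives a rotation of $\he$ that converges to $\eta$. So the estimated subspaces do not converge to $S_{y|x}$ either. By Theorem \ref{t:new}, the estimator \eqref{new} is consistent in both models.

\section{Concluding remarks}\label{s:end}

Condition \ref{c1} says that the residual curve is independent of the indices. It leads directly to a criterion that vanishes exactly at the central subspace, and a norm penalty then gives consistency. It does not make the central subspace the maximizer of DCOV when $K\ge2$.

Theorem \ref{t:counter} shows that neither Condition \ref{c2} nor the restriction on $D_n$ can simply be deleted from Theorem \ref{t:old}(b). We do not claim that they are the weakest possible assumptions, and we have not determined whether the density assumption is needed. Like the theorem in \cite{YX}, our results concern global optimizers and fully observed curves. We have not studied the computation or the finite-sample performance of \eqref{new}.

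\section{Appendix}

\noindent\emph{Proof of Proposition \ref{p:dcov}.}
(a) Double centering is an orthogonal projection on $L_2$, and it annihilates integrable functions of a single outcome. Put $W=U-U^*$. The difference $\|U-U'\|-\|U^*-U^{*\prime}\|$ is at most $\|W-W'\|$ in absolute value, so its double centering has $L_2$ norm at most $\sqrt2\sd(W)$. Next, as in \cite[Section 3]{Ja}, the triangle inequality gives
\[
0\le\|V\|+\|V'\|-\|V-V'\|\le2\min(\|V\|,\|V'\|)\le2(\|V\|\,\|V'\|)^{1/2}.
\]
Hence $\|V-V'\|^\circ$ has $L_2$ norm at most $2E\|V\|$. The Cauchy--Schwarz inequality proves (a), since $2\sqrt2\le3$.

(b) Let $(B_{ij})$ be the double centering of the matrix $(\|V_i-V_j\|)$, and let $\bar b=n^{-2}\sum_{i,j}\|V_i-V_j\|$. Then
\[
\V_n^2(U,V)=n^{-2}\sum_{i\ne j}\|U_i-U_j\|B_{ij},\qquad \sum_{i\ne j}B_{ij}=-\sum_iB_{ii}=n\bar b .
\]
By independence, $E\V_n^2(U,V)=n^{-1}E\|U-U'\|\,E\bar b$, and $E\bar b\le E\|V-V'\|$. \done

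\noindent\emph{Proof of Proposition \ref{p:G}.}
We have $\ip{\beta}{R}=\ip{\beta^\perp}{X}$ for every finite row $\beta$, so Condition \ref{c1} gives $R\indep Z$. Since $Y\indep X\mid Z$, for bounded measurable $a$ and $b$,
\[
E\{a(R)b(Z,Y)\}=E\big[a(R)\,E\{b(Z,Y)\mid Z\}\big]=Ea(R)\,Eb(Z,Y).
\]
Thus $R\indep(Z,Y)$. As $T_{\eta Q}=T_\eta=(\Sigma\eta)Z$, it follows that $G(\eta Q)=0$.

Conversely, let $\beta\in\B$ and $G(\beta)=0$. Put $U=\ip{\beta}{X}=\ip{\beta}{T_\beta}$. By (i), $X-T_\beta$ is independent of $(U,Y)$, and hence independent of $Y$ given $U$. Since $T_\beta$ is a function of $U$, we obtain $Y\indep X\mid U$. Therefore $\spn(\eta)\subseteq\spn(\beta)$. Both rows consist of $K$ functions orthonormal for $\ip{\cdot}{\cdot}_\Sigma$, so $\beta=\eta Q$ with $Q$ orthogonal. \done

\noindent\emph{Proof of Proposition \ref{p:margin}.}
Let $\xi$ be uniform on the unit sphere of $\RR^K$. Then $|u|=c_KE|\xi^Tu|$ for a constant $c_K$. This gives the random projection identities (see \cite{HH})
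\begin{equation}\label{slice}
F(\beta)=c_KE_\xi F(\beta\xi),\qquad F_n(\beta)=c_KE_\xi F_n(\beta\xi).
\end{equation}
Let $\beta\in\B$ and $A=\ip{\eta}{\beta}_\Sigma$. Since $A^TA+\ip{\beta^\perp}{\beta^\perp}_\Sigma=I_K$, the singular values $\alpha_k$ of $A$ lie in $[0,1]$. Also
\[
d_\Sigma(\beta)^2=2K-2\max_Q\tr(Q^TA)=2K-2\sum_k\alpha_k .
\]
We have $\ip{\beta}{X}=A^TZ+\ip{\beta}{R}$, so \eqref{noise} and Proposition \ref{p:G} give $F(\beta)\le F(\eta A)$. By \eqref{slice}, homogeneity and the hypothesis, $F(\eta A)=F(\eta)E|A\xi|$. Finally,
\[
E|A\xi|\le\Big(\frac1K\sum_k\alpha_k^2\Big)^{1/2}
\le\Big(1-\frac{d_\Sigma(\beta)^2}{2K}\Big)^{1/2}\le1-\frac{d_\Sigma(\beta)^2}{4K}.
\]
The constant $F(\eta)$ is positive. Otherwise $Y\indep Z$, hence $Y\indep X$, contrary to $K\ge1$. \done

\noindent\emph{Proof of Proposition \ref{p:cont}.}
Fix a countable dense set $\mathcal D\subset\HH^K$. By the strong law of large numbers in separable Hilbert spaces, almost surely $\|\hS-\Sigma\|_{\rm op}\to0$ and the sample means of $\|X\|^2$ and $|Y|$ stay bounded. Almost surely, the convergence in (ii) also holds for the pairs $(\ip{\gamma}{X},Y)$ and $(X-T_\gamma,(T_\gamma,Y))$ for all $\gamma\in\mathcal D$. Fix a sample path with these properties.

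(a) By \eqref{tail},
$\|(I-\hP)\Sigma\|_{\rm op}\le\tr\hS/D_n+\|\hS-\Sigma\|_{\rm op}\to0$.
The range of $\Sigma$ is dense and $\|I-\hP\|_{\rm op}\le1$, so $\hP\beta\to\beta$ for every $\beta$. If $\beta\in\B$, then $\ip{\hP\beta}{\hP\beta}_{\hS}\to I_K$, which proves (a).

(b) Apply Proposition \ref{p:dcov}(a) to each argument in turn. For $\beta,\gamma$ in a bounded set,
\begin{equation}\label{lip}
\begin{aligned}
\big|G_n(\beta)-\V_n^2\big(X-T_\gamma,(T_\gamma,Y)\big)\big|
&\le C\sd_n(\widehat T_\beta-T_\gamma)\\
&\le C'\big(\|\hS\beta-\Sigma\gamma\|+\|\beta-\gamma\|_{\hS}\big).
\end{aligned}
\end{equation}
The constants depend on the set and on the path, but not on $n$. The same argument for the population law shows that $G$ is continuous in norm.

A weakly convergent sequence $\beta_n\to\beta$ is bounded, and $\Sigma$ is compact, so $\hS\beta_n\to\Sigma\beta$ in norm. Consequently $\ip{\beta_n}{\beta_n}_{\hS}\to\ip{\beta}{\beta}_\Sigma$ and $\|\beta_n-\gamma\|_{\hS}\to\|\beta-\gamma\|_\Sigma$. For $\gamma\in\mathcal D$ with $\|\gamma-\beta\|\le1$, inequality \eqref{lip} now gives
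\[
\limsup_n|G_n(\beta_n)-G(\gamma)|\le C'\big(\|\Sigma(\beta-\gamma)\|+\|\beta-\gamma\|_\Sigma\big).
\]
Letting $\gamma\to\beta$ proves $G_n(\beta_n)\to G(\beta)$. For $F_n$, replace \eqref{lip} by $|F_n(\beta)-F_n(\gamma)|\le C\|\beta-\gamma\|_{\hS}$. \done

\noindent\emph{Proof of Theorem \ref{t:new}.}
\emph{Step 1: the criterion is small at $\te$.}
Put
\begin{equation}\label{rM}
r=\eta-\hP\eta,\qquad M=\ip{\hP\eta}{\hP\eta}_{\hS}=\ip{\eta}{\eta}_{\hS}-\ip{r}{r}_{\hS}.
\end{equation}
Then $\te=(\eta-r)M^{-1/2}$ and $M\to I_K$ almost surely. By \eqref{tail}, both $\|r\|_{\hS}$ and $\|\hS r\|$ are $O_P(\delta_n)$. Taking the sample covariance of $X=(\Sigma\eta)Z+R$ with $Z$ gives
\[
\hS\eta=(\Sigma\eta)\ip{\eta}{\eta}_{\hS}+\frac1n\sum_{i=1}^n(R_i-\bar R)(Z_i-\bar Z)^T .
\]
The last term is $O_P(n^{-1/2})$, because $R$ and $Z$ are independent and square integrable. Hence $\hS(\eta-r)M^{-1}=\Sigma\eta+O_P(\delta_n)$. Comparing
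\[
\widehat T_{\te}=\hS(\eta-r)M^{-1}\,(Z-\ip{r}{X})\qquad\text{with}\qquad T_\eta=(\Sigma\eta)Z,
\]
we obtain $\sd_n(\widehat T_{\te}-T_\eta)=O_P(\delta_n)$. The first inequality in \eqref{lip}, Proposition \ref{p:G} and Proposition \ref{p:dcov}(b) now yield
\[
G_n(\te)=\V_n^2\big(R,(T_\eta,Y)\big)+O_P(\delta_n)=O_P(\delta_n)=o_P(\rho_n).
\]

\emph{Step 2: compactness.}
By the subsequence criterion for convergence in probability, we may assume that $G_n(\te)/\rho_n\to0$ almost surely. Fix a path on which this and Proposition \ref{p:cont} hold. For large $n$,
\[
G_n(\ce)+\rho_n\|\ce\|^2\le G_n(\te)+\rho_n\|\te\|^2 .
\]
Both terms on the left are nonnegative. Therefore $G_n(\ce)\to0$ and $\limsup_n\|\ce\|\le\|\eta\|$.

Every subsequence of $\ce$ thus has a further subsequence with a weak limit $\beta$. Proposition \ref{p:cont}(b) gives $\beta\in\B$ and $G(\beta)=0$. By Proposition \ref{p:G}, $\beta=\eta Q$, so $\|\beta\|=\|\eta\|$. Along this subsequence,
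\[
\limsup\|\ce-\beta\|^2=\limsup\|\ce\|^2-\|\beta\|^2\le0 .
\]
Hence $d(\ce)\to0$ on the chosen path. \done

\noindent\emph{Proof of Theorem \ref{t:old}.}
\emph{Step 1: the sampling error.}
Put
\[
\epsilon_n=\|\hS-\Sigma\|_{\rm op}+\sup_{\|\beta\|\le1}|F_n(\beta)-F(\beta)| .
\]
By Proposition \ref{p:dcov}(a), $F$ is Lipschitz for $\|\cdot\|_\Sigma$. Since $\Sigma$ is compact, $F$ is continuous along weakly convergent sequences. Weak compactness of the unit ball and Proposition \ref{p:cont}(b) therefore give $\epsilon_n\to0$ almost surely. Choose a deterministic positive sequence $a_n\to0$ with $\epsilon_n=O_P(a_n)$.

Suppose that the fourth moments are finite. Then $\|\hS-\Sigma\|_{\rm op}=O_P(n^{-1/2})$ by Chebyshev's inequality in the Hilbert--Schmidt norm. By \eqref{slice}, it remains to bound $|F_n(b)-F(b)|$ for single functions $b$ with $\|b\|\le1$. Put
\[
w=|Y_1-Y_2|-2|Y_1-Y_3|+|Y_3-Y_4|,\qquad\zeta=w\,(X_1-X_2).
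\]
Then $E\|\zeta\|^2<\infty$, and $F_n(b)$ is the V-statistic with kernel $\sgn(w)|\ip{b}{\zeta}|$, whose mean is $F(b)$. It differs from the corresponding U-statistic by $O_P(n^{-1})$, uniformly in $b$.

The U-statistic is an average, over permutations of the sample, of means of $m=\lfloor n/4\rfloor$ i.i.d.\ terms \cite{Ho}. To each mean apply symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}, each of which costs a factor 2. The first inserts independent random signs $\sigma_i$. The second removes the maps $x\mapsto\sgn(w_i)|x|$, which are 1-Lipschitz and vanish at zero. The expected uniform error of the U-statistic is therefore at most
\[
\frac4m\,E\Big\|\sum_{i=1}^m\sigma_i\zeta_i\Big\|\le4\big(E\|\zeta\|^2/m\big)^{1/2}.
\]
So $a_n=n^{-1/2}$ is admissible in this case.

\emph{Step 2: proof of (a).}
Write $\lambda=\lambda_{D_n}$ and $N=1+\|\he\|^2$. Since $\epsilon_n=o_P(\lambda)$, Weyl's inequality gives $\hl_{D_n}/\lambda\toP1$. Also $\hl_{D_n}\|\he\|^2\le\|\he\|_{\hS}^2=K$, so $\epsilon_nN=o_P(1)$.

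The matrix $\Gamma=\ip{\he}{\he}_\Sigma$ satisfies $\|\Gamma-I_K\|_F\le\epsilon_nN$ in the Frobenius norm. With probability tending to one, $\beta=\he\Gamma^{-1/2}$ is thus an element of $\B$, and
\[
\|\beta-\he\|_\Sigma=\|I_K-\Gamma^{1/2}\|_F\le\epsilon_nN .
\]
From $F_n(\he)\ge F_n(\te)$ and homogeneity, we get $F(\he)\ge F(\te)-\epsilon_n(\|\he\|+\|\te\|)$. Apply Condition \ref{c2} to $\beta$ and use the Lipschitz property of $F$. For a constant $C$, with probability tending to one,
\begin{equation}\label{basic}
d_\Sigma(\he)^2\le C\big\{|F(\eta)-F(\te)|+\epsilon_nN\big\}.
\end{equation}
Since $\te\to\eta$, this proves (a).

\emph{Step 3: the truncation error.}
Suppose that $Z$ has a bounded density $p$. For fixed $t$, the function $f_{ZY}(s,t)-f_Z(s)f_Y(t)$ is the Fourier transform of $p(z)E\{e^{itY}-f_Y(t)\mid Z=z\}$. By Plancherel's theorem, its squared $L_2$ norm is at most $(2\pi)^K\|p\|_\infty(1-|f_Y(t)|^2)$. Moreover,
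\[
\int_{\RR}(1-|f_Y(t)|^2)\,t^{-2}\,dt=\pi E|Y-Y'|<\infty .
\]
It follows that $L=\int|s|^2\nu_{Z,Y}(ds)$ is finite: use these bounds on $|s|\ge1$, where $|s|^{1-K}\le1$, and the finiteness of $\nu_{Z,Y}$ on $|s|<1$. Since $1-|f_W(s)|^2\le|s|^2\sd(W)^2$, identity \eqref{noise} and Proposition \ref{p:G} give
\begin{equation}\label{quad}
0\le F(\eta)-F(\eta-\gamma^\perp)\le L\|\gamma^\perp\|_\Sigma^2\le L\|\gamma\|_\Sigma^2
\qquad\text{for all }\gamma\in\HH^K .
\end{equation}

Take $r$ and $M$ from \eqref{rM}. We have $\|r\|_{\hS}^2\le\hl_{D_n}\|r\|^2=o_P(\lambda)$ and $\ip{\eta}{r}_{\hS}=\ip{r}{r}_{\hS}$. Replacing $\hS$ by $\Sigma$ in inner products of $\eta$ and $r$ costs $O(\epsilon_n)$. So $\|r\|_\Sigma^2$, $\ip{\eta}{r}_\Sigma$ and $M-I_K$ are all $o_P(\lambda)$. Consequently
\[
\te=\big(\eta-\eta\ip{\eta}{r}_\Sigma-r^\perp\big)M^{-1/2}=\eta-r^\perp+o_P(\lambda).
\]
By \eqref{quad} and the Lipschitz property, $F(\eta)-F(\te)=o_P(\lambda)$.

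\emph{Step 4: proof of (b).}
Let $e=\he-\eta Q$, where $Q$ attains $d_\Sigma(\he)$. Then $N$ is at most a constant times $1+\|e\|^2$. By \eqref{basic} and Step 3,
\[
\|e\|_{\hS}^2\le\|e\|_\Sigma^2+\epsilon_n\|e\|^2=o_P(\lambda)(1+\|e\|^2).
\]
Since $(I-\hP)e=-rQ$,
\[
\|e\|^2=\|\hP e\|^2+\|r\|^2\le\hl_{D_n}^{-1}\|e\|_{\hS}^2+\|r\|^2=o_P(1)(1+\|e\|^2).
\]
Therefore $d(\he)\le\|e\|\toP0$. \done

\noindent\emph{Proof of Theorem \ref{t:counter}.}
\emph{The central subspaces.}
Take $\eta=(\eta_1,\eta_2)$ in Model 1 and $\eta=\eta_1$ in Model 2. Then $Y\indep X\mid Z$ and $E(Y\mid X)=\psi(Z)$, where $\psi(z)=\frac12\sin z_1(1-\cos z_2)$ and $\psi(z)=z/\sqrt2$ respectively. In each case the gradients of $\psi$ span $\RR^K$. For Model 1, use the points $(0,\pi)$ and $(\pi/2,\pi/2)$.

Suppose that $Y\indep X\mid U$ with $U=\ip{\beta}{X}$. By Gaussianity, $Z=AU+W$ for a matrix $A$ and a centered Gaussian vector $W$ independent of $U$. The supports of $AU$ and $W$ are linear subspaces whose sum is $\RR^K$. Since $\psi(Z)$ is a function of $U$, we have $\psi(AU+W)=\psi(AU+W')$ almost surely. By continuity, $\psi$ is invariant under translation by the support of $W$. As the gradients span $\RR^K$, this forces $W=0$. Positive definiteness of $\Sigma$ then gives $\eta=\beta A^T$. Thus $\spn(\eta)$ is the central subspace. Condition \ref{c1} holds because $X$ is Gaussian.

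\emph{A criterion for inconsistency.}
It suffices to show that, almost surely,
\begin{equation}\label{gap}
\liminf_nF_n(\he)>F(\eta).
\end{equation}
Indeed, on a path with $\liminf_nd(\he)=0$, a subsequence of $\he$ converges to some $\eta Q$. Along it, Proposition \ref{p:cont}(b) gives $F_n(\he)\to F(\eta Q)=F(\eta)$, contrary to \eqref{gap}.

\emph{Model 1.}
Here $Y=\pm1$ and $EY=0$. Hence, for any random vector $U$,
\[
f_{UY}(s,t)-f_U(s)f_Y(t)=i\sin t\;E\big(Ye^{is^TU}\big).
\]
Put $\kappa=e^{-1/2}$. For real $s$,
\[
E(e^{isZ_1}\sin Z_1)=i\kappa e^{-s^2/2}\sinh s,\qquad
E(e^{isZ_1}\cos Z_1)=\kappa e^{-s^2/2}\cosh s .
\]
Therefore
\[
\begin{aligned}
\big|E\big(Ye^{i(sZ_1+uZ_2)}\big)\big|^2&=\tfrac14\kappa^2e^{-s^2-u^2}\sinh^2\!s\;(1-\kappa\cosh u)^2,\\
\big|E\big(Ye^{i(sZ_1+uZ_3)}\big)\big|^2&=\tfrac14\kappa^2e^{-s^2-u^2}\sinh^2\!s\;(1-\kappa)^2 .
\end{aligned}
\]
Let $\beta=(\eta_1,\eta_3)\in\B$. By (iii), for a constant $C>0$,
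\[
F(\beta)-F(\eta)=C\int_{\RR}e^{-s^2}\sinh^2\!s\int_{\RR}\frac{q(u)}{(s^2+u^2)^{3/2}}\,du\,ds,
\]
where
\[
q(u)=e^{-u^2}\{2\kappa(\cosh u-1)-\kappa^2\sinh^2\!u\}
=\kappa e^{-u^2}(\cosh u-1)(2-\kappa-\kappa\cosh u).
\]
From $\int e^{-u^2}\cosh(au)\,du=\sqrt\pi\,e^{a^2/4}$ we get
\[
\int_{\RR}q(u)\,du=\sqrt\pi\,\kappa\,\{2(e^{1/4}-1)-\sinh\tfrac12\}>0,
\]
since $2(e^{1/4}-1)>0.56$ and $\sinh\frac12<0.53$. Define $u_0>0$ by $\cosh u_0=2/\kappa-1$. Then $q\ge0$ on $|u|\le u_0$ and $q\le0$ elsewhere. The weight $(s^2+u^2)^{-3/2}$ decreases in $|u|$, so for $s\ne0$,
\[
\int_{\RR}\frac{q(u)}{(s^2+u^2)^{3/2}}\,du\ge\frac1{(s^2+u_0^2)^{3/2}}\int_{\RR}q(u)\,du>0 .
\]
Thus $F(\beta)>F(\eta)$, which is the first inequality in \eqref{wrong}. The second is \eqref{noise} with $U=(Z_1,0)$ and $W=(0,Z_3)$. By Proposition \ref{p:cont}, almost surely $F_n(\he)\ge F_n(\widetilde\beta_n)\to F(\beta)$. This proves \eqref{gap}.

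\emph{Model 2.}
Put $v=\V^2(Z_1,Z_1)>0$. By \eqref{noise} and symmetry, $F(\eta)\le v/\sqrt2$. Since $Y$ is standard normal, $\V^2(Y,Y)=v$.

The curves $X_1,\ldots,X_n$ are almost surely linearly independent. For $D_n=n-1$, the range of $\hP$ is therefore the span of the $X_i-\bar X$. The map $b\mapsto(\ip{b}{X_i-\bar X})_{i\le n}$ sends this range bijectively onto the vectors in $\RR^n$ with zero sum. So some $b\in\B_n$ satisfies $\ip{b}{X_i-\bar X}=(Y_i-\bar Y)/\sd_n(Y)$ for all $i$. By (ii), almost surely
\[
F_n(\he)\ge F_n(b)=\V_n^2(Y,Y)/\sd_n(Y)\longrightarrow v>F(\eta).
\]
This proves \eqref{gap}. \done

\end{document}
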